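\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Br}{{\rm Br}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\zs}{z^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Uniform Convergence to the Asymptotic Equilibrium Mean
without Contraction: Sharp Degree Thresholds on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the mean variables of all agents in a large heterogeneous game converge uniformly to one constant. Nekouei, Alpcan and Nair proved this for complete interaction and contractive best responses. Here, actions lie in a compact interval and best responses are only continuous (equicontinuous in the mean variable). Each agent responds to the average action of its neighbors in an undirected network, on which the agents' parameters are placed at random. Convergence is required of all Nash equilibria and of all approximate equilibria with vanishing error. For any fixed $c\in(0,1)$, it is shown to hold on all $n$-agent networks of minimum degree at least $n^c$ if and only if the second iterate of the average best response has a single fixed point. Under this condition, for Lipschitz responses that are differentiable at an interior limit, the mean absolute slope $\Lambda$ at the limit decides which degrees are needed. If $\Lambda<1$, degrees much larger than $\log n$ suffice, and this is optimal unless almost all types take the same limiting action. If $\Lambda>1$, polynomial degrees are necessary. In one Lipschitz game they are necessary even for exact Nash equilibria. An explicit error bound is derived for Lipschitz responses whose average contracts towards the limit.
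\end{abstract}

\section{INTRODUCTION}
A mean-field approximation replaces a game with many agents by a single fixed point equation. It is most useful when it is accurate for every agent, since a processing center can then predict each action from one number and that agent's parameter. Nekouei, Alpcan and Nair \cite[Theorem~1]{NAN} gave such a guarantee. In their model, each agent responds to the average action of all other agents, called its mean variable, and every best response is a contraction. The equilibrium mean variables then converge uniformly to a constant, the asymptotic equilibrium mean (AEM).

In many systems, an agent responds only to its neighbors in a network that the center does not know, and its response may be steep. The game can then have many equilibria, and an agent's mean variable can be correlated with its own parameter. The law of large numbers no longer applies directly. The present paper determines when the uniform approximation survives, and how many neighbors each agent needs.

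\subsection{Related work}
Under complete interaction, it is classical that limits of finite-player equilibria of continuous games are equilibria of the continuum game \cite{Green}; see also \cite{LR}. Rates for strongly monotone aggregative games appear in \cite{PGPKL}.

On networks, the papers \cite{PO,CCGL} proved convergence to graphon equilibria under contraction conditions, for networks that are sampled from or converge to a graphon. Graphon games with multiple equilibria are treated in \cite{Ots}. The authors of \cite{NT} studied locally convergent sparse graphs under contraction. For a linear-quadratic differential game on transitive graphs, \cite{LS} showed that diverging degrees lead to the mean-field limit.

The closest result on general networks is due to P\k{e}ski \cite[Theorem~2]{Pes}. It concerns binary coordination games with independent payoff shocks, on networks with small interaction weights and a bounded ratio of degrees. If the extreme fixed points of the continuum response are strongly stable, the \emph{population average} of every equilibrium lies near the interval between them, with high probability. His proof uses the small metric entropy of the set of neighborhood averages. We build on this idea. To reach every agent, we need a version whose error is proportional to the size of the deviating set, however small that set is.

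Our conditions have counterparts in the theory of rationalizability. The second iterate of the aggregate response is used for strategic substitutes in \cite{GJ}. The gap between aggregate stability and stability under heterogeneous beliefs is studied in \cite{EG}.

\subsection{Contributions}
This paper considers scalar actions, best responses that are continuous and equicontinuous in the mean variable, and a deterministic list of parameters placed at random on an undirected network. It assumes no contraction or monotonicity, no limit of the networks and no bound on the ratio of degrees. Let $F$ be the average best response of the limiting population.

First, it is shown that exact and vanishing-error equilibria converge uniformly on all networks of minimum degree at least $n^c$, where $0<c<1$, if and only if $F\circ F$ has one fixed point. Next, under this condition, the degree threshold is identified for two classes of games. If the agents damp small deviations from the AEM, degrees much larger than $\log n$ are sufficient, and they are necessary unless almost all types take the same limiting action. If the agents amplify small deviations, polynomial degrees are necessary and sufficient. The first class contains every game in \cite{NAN}, and its Theorem~1 is recovered on the complete network.

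Finally, an error bound is derived when the responses are Lipschitz and $F$ contracts towards the AEM. One example shows that the degree scale $\exp(\sqrt{\log n})$ arising from this bound is needed for approximate equilibria. Another shows that exact Nash equilibria can require polynomial degrees.

Section~\ref{S:model} sets up the model and Section~\ref{S:eq} states the main theorem. Section~\ref{S:rate} gives the error bound, Section~\ref{S:ex} the examples, and Section~\ref{S:conc} the remaining questions. The longer proofs are in the appendices.

\section{System Model}\label{S:model}
There are $n\ge2$ agents, identified with the vertices of a simple undirected graph called the network. It need not be connected or regular. Agent $i$ has neighbor set $N_i$ and degree $k_i=|N_i|\ge d_n$, where $d_n$ is an integer in $[1,n-1]$. Its action $x_i$ lies in a compact interval, which we rescale to $[0,1]$. Its \emph{mean variable} is
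\[
z_i=(Wx)_i=\frac1{k_i}\sum_{j\in N_i}x_j .
\]
The population is described by a deterministic list $\alpha_1,\dots,\alpha_n$ of real numbers, which may change with $n$. Its empirical distribution is $P_n$. Agent $i$ receives the parameter $\nu_i=\alpha_{\pi(i)}$, where $\pi$ is a uniformly random permutation drawn after the network is fixed. Its utility $u(x_i,z_i,\nu_i)$ has a unique maximizer in $x_i$, denoted by $\Br(z_i,\nu_i)$.

An action profile $x$ is an \emph{$\eta$-equilibrium} if
\[
|x_i-\Br(z_i,\nu_i)|\le\eta\quad\text{for all }i .
\]
The Nash equilibria (NE) are the $0$-equilibria. A positive $\eta$ accounts for inexact computation or quantized information. The profile may depend on $\pi$ in any way.

We work under three assumptions.
\begin{enumerate}
\item There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $z,z',\alpha$,
\[
|\Br(z,\alpha)-\Br(z',\alpha)|\le\omega(|z-z'|).
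\]
\item $\Br(z,\alpha)$ is continuous in $\alpha$.
\item $P_n$ converges weakly to a probability distribution $P$.
\end{enumerate}
The model of \cite{NAN} has $d_n=n-1$, $\omega(t)=L_zt$ with $L_z<1$, a response that is Lipschitz in $\alpha$, and a continuous $P$.

\begin{remark}
On the complete network, $\pi$ only relabels the agents, so our statements are deterministic there. On other networks some rule of placement is needed. For instance, two disjoint cliques that receive the lower and upper halves of the list generally have different limits.
\end{remark}

\section{Equilibrium Analysis}\label{S:eq}
A NE exists by Brouwer's theorem, but it need not be unique. Define
\[
F(z)=\int\Br(z,\alpha)\,dP(\alpha),
\]
and define $F_n$ in the same way from $P_n$. By Assumptions 2 and 3, $F_n\to F$ pointwise. By Assumption~1, the convergence is uniform:
\[
\Delta_n:=\max_z|F_n(z)-F(z)|\to0 .
\]
The map $F$ has a fixed point. When it is unique, we call it the AEM, following \cite{NAN}, and denote it by $\zs$.

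\begin{definition}
Fix $\Br$ and $P$. A constant $\bar z$ is a \emph{uniform limit at degree $d_n$} if the following holds. For every sequence of networks of minimum degree at least $d_n$, every sequence of lists satisfying Assumption~3, and every $\eta_n\to0$,
\[
\sup_x\max_{1\le i\le n}|z_i-\bar z|\to0\quad\text{in probability},
\]
where the supremum is over all $\eta_n$-equilibria.
\end{definition}

The contraction hypothesis will be replaced by the condition
\begin{equation}\label{A}
F\circ F\text{ has exactly one fixed point in }[0,1].\tag{A}
\end{equation}
Under \eqref{A}, the AEM is well defined. The condition puts no bound on slopes. It holds, for example, if $F$ is nondecreasing with one fixed point, or if $|F(z)-\zs|<|z-\zs|$ for $z\ne\zs$. The following lemma is a form of Coppel's theorem \cite{Cop}.

\begin{lemma}\label{L:dyn}
Under \eqref{A}, the iterated images $F^k([0,1])$ decrease to $\{\zs\}$.
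\end{lemma}
\begin{proof}
See Appendix~\ref{App:dyn}.
\end{proof}

The degree threshold depends on how far the average action can move when each type faces its own mean variable near $\zs$. Let $I_r=[\zs-r,\zs+r]\cap[0,1]$ and
\begin{align*}
g_+(r)&=\int\max_{z\in I_r}\Br(z,\alpha)\,dP(\alpha)-\zs,\\
g_-(r)&=\zs-\int\min_{z\in I_r}\Br(z,\alpha)\,dP(\alpha).
\end{align*}

\begin{definition}
The game is \emph{damping} if $\max\{g_+(r),g_-(r)\}<r$ for all small $r>0$. It is \emph{amplifying} if $\min\{g_+(r),g_-(r)\}\ge r$ for all small $r>0$. The sequence $d_n$ is \emph{polynomial} if $d_n\ge n^c$ for some $c>0$ and all large $n$.
\end{definition}

\begin{theorem}\label{T:main}
Let Assumptions 1 and 2 hold. All uniform limits below are at degree $d_n$.
\begin{enumerate}
\item[(i)] If $d_n/n\to1$, a uniform limit exists if and only if $F$ has exactly one fixed point. The limit is then $\zs$.
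\item[(ii)] If \eqref{A} holds and $d_n$ is polynomial, then $\zs$ is a uniform limit. Conversely, if a uniform limit exists and $d_n\le n/2$ for infinitely many $n$, then \eqref{A} holds.
\item[(iii)] Let \eqref{A} hold and let the game be damping. If $d_n/\log n\to\infty$, then $\zs$ is a uniform limit. The converse holds if $\Br(\zs,\cdot)$ is not $P$-almost surely constant.
\item[(iv)] Let \eqref{A} hold and let the game be amplifying. Then $\zs$ is a uniform limit if and only if $d_n$ is polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{App:main}.
\end{proof}

Part (i) is the classical compactness argument and is included for comparison. The new content is in (ii)--(iv). Under the hypotheses of \cite{NAN}, $F$ is a contraction and $g_\pm(r)\le L_zr$, so (iii) contains \cite[Theorem~1]{NAN}. Whenever $\zs$ is a uniform limit, the actions also converge uniformly, because
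\[
|x_i-\Br(\zs,\nu_i)|\le\eta_n+\omega(|z_i-\zs|).
\]
The necessity statements in (i), (ii) and (iv) use approximate equilibria. The one in (iii) uses only exact NE, as does Proposition~\ref{P:exact} below.

For differentiable responses, one number separates the two regimes.

\begin{corollary}\label{C:smooth}
Let Assumption 2 and \eqref{A} hold, with $0<\zs<1$. Suppose that $\Br(\cdot,\alpha)$ is Lipschitz uniformly in $\alpha$, and differentiable at $\zs$ for $P$-almost every $\alpha$. Put
\[
\Lambda=\int|\partial_z\Br(\zs,\alpha)|\,dP(\alpha).
\]
If $\Lambda<1$, Theorem~\ref{T:main}(iii) applies. If $\Lambda>1$, Theorem~\ref{T:main}(iv) applies.
\end{corollary}
\begin{proof}
By dominated convergence, $g_\pm(r)/r\to\Lambda$ as $r\to0$.
\end{proof}

Slopes of opposite signs cancel in $F$ but add up in $\Lambda$. Thus the degree threshold cannot be read off from the mean-field equation. Polynomial degrees can be necessary even when $F$ is constant.

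The proof of (ii) also covers the discontinuous threshold responses of \cite{Pes}.

\begin{corollary}\label{C:thr}
Call $x\in[0,1]^n$ a threshold equilibrium if $x_i=1$ whenever $\nu_i<z_i$, and $x_i=0$ whenever $\nu_i>z_i$. Let Assumption~3 hold. Suppose that the distribution function of $P$ is continuous and has exactly one fixed point $\zs$ in $[0,1]$. If $d_n$ is polynomial, then the supremum of $\max_i|z_i-\zs|$ over all threshold equilibria tends to zero in probability.
\end{corollary}
\begin{proof}
See Appendix~\ref{App:thr}.
\end{proof}

For a unique fixed point and unweighted networks of polynomial degree, this extends the conclusion of \cite[Theorem~2]{Pes} from the population average to every neighborhood. It needs neither strong stability nor a bounded ratio of degrees.

\section{Accuracy of the AEM Approximation}\label{S:rate}
A center that announces $\zs$ faces three sources of error: the population error $\Delta_n$, the response error $\eta$, and the sampling error of a neighborhood. The last is measured by
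\[
\theta=\sqrt{(\log n)/d_n},
\]
where logarithms are natural. The next proposition bounds their combined effect.

\begin{proposition}\label{P:rate}
Suppose that $\Br$ is $L$-Lipschitz in $z$ with $L\ge1$, and that $|F(z)-\zs|\le\kappa|z-\zs|$ for all $z$, with $\kappa<1$. Put $\Gamma=1206L^2/(1-\kappa)$ and assume $\Gamma\theta<1$. For every list and every network of minimum degree at least $d_n$, with probability at least $1-2/n$, every $\eta$-equilibrium satisfies
\[
\max_i|z_i-\zs|\le2\Gamma^k(\theta+\Delta_n+\eta),
\]
where $k=\lceil3\log n/\log(1/(\Gamma\theta))\rceil$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App:rate}.
\end{proof}

For polynomial degrees, $k$ is bounded. The error is then $O(\theta+\Delta_n+\eta)$ for any fixed $L$. Smaller degrees suffice when the other errors decay quickly. Indeed, suppose that $\Delta_n+\eta_n\le d_n^{-c}$ for some $c>0$ and that $\log d_n/\sqrt{\log n}\to\infty$. Then $\Gamma^k=d_n^{o(1)}$, and the bound tends to zero.

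\section{Examples}\label{S:ex}
In this section the action interval is $[-1,1]$, the utility is $-(x-\Br(z,\alpha))^2$, and $[t]_c$ is the projection of $t$ onto $[-c,c]$. In both examples $\zs=0$.

The first example shows that the scale $\log d_n\asymp\sqrt{\log n}$ cannot be lowered in the conclusion above. Let $\Br(z,\alpha)=[z[\alpha]_3]_1$, and let $P$ be uniform on $\{2\le|\alpha|\le3\}$. Take lists in this set that are symmetric about zero up to one entry. Then $F\equiv0$, $L=3$ and $\Delta_n\le1/n$.

\begin{proposition}\label{P:sqrt}
In this game, let $d$ be sufficiently large and let $\log d\le\sqrt{\log n}$. There is a network of minimum degree $d$ on which, for every placement, some $d^{-1/2}$-equilibrium has $\max_i|z_i|=1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App:sqrt}.
\end{proof}

The second example shows that the degree hypothesis of Theorem~\ref{T:main}(ii) cannot be weakened even for exact NE.

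\begin{proposition}\label{P:exact}
There are a response $\Br$, Lipschitz in both variables, and a continuous $P$ that satisfy \eqref{A} and have the following property. If $d_n$ is not polynomial, there are networks of minimum degree at least $d_n$ and lists satisfying Assumption~3 such that, for infinitely many $n$, with probability at least $1/2$ some NE has $\max_i|z_i|\ge2^{-9}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App:exact}.
\end{proof}

\section{CONCLUSIONS}\label{S:conc}
For scalar games satisfying Assumptions 1--3, with randomly placed parameters, condition \eqref{A} characterizes the uniform convergence of exact and vanishing-error equilibria on undirected networks of minimum degree $n^c$, $0<c<1$. Under \eqref{A}, damping games need only degrees much larger than $\log n$, while amplifying games need polynomial degrees. We have not found the threshold for games that are neither damping nor amplifying, or the threshold for the exact NE of a given amplifying game. Directed networks and vector actions are also not treated.

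\appendices
\section{Proof of Lemma~\ref{L:dyn}}\label{App:dyn}
The images are nested compact intervals. Their intersection $J=[l,r]$ contains $\zs$ and satisfies $F(J)=J$. Each of $F$ and $F\circ F$ maps $[0,1]$ into itself and fixes only $\zs$. Hence each lies strictly above the diagonal to the left of $\zs$, and strictly below it to the right.

Choose $y,y'\in J$ with $F(y)=r$ and $F(y')=l$. If $r>\zs$, then $y<\zs$, so $l<\zs$. If $l<\zs$, then $y'>\zs$, so $r>\zs$. Thus $l<r$ would give $l\le y<\zs<y'\le r$. By the intermediate value theorem, some $y''\in[y,\zs)$ would satisfy $F(y'')=y'$. Then $F(F(y''))=l\le y''$, a contradiction.

\section{Proof of Theorem~\ref{T:main}}\label{App:main}
Functions, absolute values and inequalities are applied to vectors entrywise. We write w.h.p.\ for ``with probability tending to one''. All $o(1)$ terms are uniform over agents and equilibria. Put
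\[
\|v\|=\sum_ik_i|v_i|,\qquad\vol S=\sum_{i\in S}k_i\le n^2,
\]
and, for a given profile, put $D(r)=\{i:|z_i-\zs|>r\}$. Since the network is undirected,
\begin{equation}\label{sym}
\sum_ik_i\sigma_i(Wv)_i=\sum_jk_j(W\sigma)_jv_j
\end{equation}
for all $\sigma,v\in\R^n$. It follows that $\|Wv\|\le\|v\|$ and
\begin{equation}\label{markov}
\vol\{i:(W\one_S)_i>\gamma\}\le\gamma^{-1}\vol S .
\end{equation}

We use three lemmas, which are proved in Appendix~\ref{App:aux}.

\begin{lemma}\label{L:row}
For any $f:\R\to[0,1]$, with probability at least $1-2n^{-7}$,
\[
\max_i\Big|(Wf(\nu))_i-\int f\,dP_n\Big|\le2\theta .
\]
\end{lemma}

The next lemma allows the mean variables to depend on the placement.

\begin{lemma}\label{L:disc}
Let $\psi:\R^2\to[-1,1]$ be $M$-Lipschitz in its first variable, with $M\ge1$. Suppose that $\int\psi(t,\alpha)\,dP_n(\alpha)=0$ for every $t$. Put $e(v)=W\psi(Wv,\nu)$ and $\tau=600M\theta$. With probability at least $1-1/n$,
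\[
\|(|e(v)|-\tau)_+\|\le\tau\|v\|\quad\text{for all }v\in[-1,1]^n .
\]
\end{lemma}

It implies that large deviations from $\zs$ require a much larger volume of small deviations.

\begin{lemma}\label{L:step}
Let \eqref{A} hold, $\theta\to0$ and $\eta_n\to0$. For every $\eps>0$ there are $\delta\in(0,\eps)$ and $C$, independent of $n$, such that w.h.p.\ every $\eta_n$-equilibrium satisfies
\[
\vol D(\eps)\le C\theta\vol D(\delta).
\]
\end{lemma}

\subsection{Part (i)}
Let $\bar x$ be the average of all actions. Then $|z_i-\bar x|\le1-d_n/n$. Every $\eta_n$-equilibrium therefore satisfies
\[
|\bar x-F(\bar x)|\le\eta_n+\omega(1-d_n/n)+\Delta_n\to0 .
\]
If the fixed point is unique, compactness gives $\bar x\to\zs$, uniformly over equilibria and placements.

Conversely, let $F(z')=z'$. On the complete network, the profile $x_j=\Br(z',\nu_j)$ has $|z_i-z'|\le t_n:=\Delta_n+1/n$. It is an $\omega(t_n)$-equilibrium. Hence a uniform limit equals every fixed point of $F$.

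\subsection{Part (ii)}
Let $d_n\ge n^c$, so that $\theta\le n^{-c/3}$ for large $n$. Apply Lemma~\ref{L:step} a total of $k=\lceil7/c\rceil$ times, using each $\delta$ as the next $\eps$. W.h.p., every $\eta_n$-equilibrium satisfies
\[
\vol D(\eps)\le C'\theta^kn^2<1 ,
\]
so $D(\eps)$ is empty.

Conversely, let $F(z')=z''$ and $F(z'')=z'$, where $z'=z''$ is allowed. When $d_n\le n/2$, take the complete bipartite network with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let the first side play $\Br(z',\nu_j)$ and the second play $\Br(z'',\nu_j)$. Put $t_n=\Delta_n+2\sqrt{\log n/\lfloor n/2\rfloor}$. By Lemma~\ref{L:row}, w.h.p.\ the mean variables are within $t_n$ of $z'$ on the first side and of $z''$ on the second. The profile is then an $\omega(t_n)$-equilibrium. Hence a uniform limit equals every fixed point of $F\circ F$.

\subsection{Part (iii)}
\emph{Sufficiency.} Fix $\eps>0$ so small that the damping inequality holds on $(0,\eps]$, and take $\delta$ from Lemma~\ref{L:step}. The functions $g_\pm$ are continuous and nonnegative, so
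\[
3\gamma:=\min_{\delta\le r\le\eps}\big(r-\max\{g_+(r),g_-(r)\}\big)\in(0,\delta].
\]
Fix $r\in[\delta,\eps]$. Every $\eta_n$-equilibrium satisfies
\[
x_j\le\max_{z\in I_r}\Br(z,\nu_j)+\eta_n+\one_{D(r)}(j),
\]
and the corresponding lower bound. The maximum and minimum over $I_r$ are continuous in the parameter. Lemma~\ref{L:row} and Assumption~3 therefore give, w.h.p.,
\[
|z_i-\zs|\le r-3\gamma+(W\one_{D(r)})_i+o(1).
\]
By \eqref{markov}, $\vol D(r-\gamma)\le\gamma^{-1}\vol D(r)$ for large $n$. Apply this to the finitely many values $r=\eps,\eps-\gamma,\dots$ in $[\delta,\eps]$. We obtain $\vol D(\delta)\le C'\vol D(\eps)$. Lemma~\ref{L:step} now gives
\[
\vol D(\eps)\le CC'\theta\vol D(\eps).
\]
Since $\theta\to0$, the set $D(\eps)$ is empty for large $n$.

\emph{Necessity.} Suppose that $\zs$ is a uniform limit. The same convergence then holds when the $\nu_i$ are independent with law $P$. Indeed, such a sequence satisfies Assumption~3 almost surely, an independent permutation preserves its law, and bounded convergence applies.

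Suppose also that $d_n/\log n\not\to\infty$. Along a subsequence, $m=\max\{d_n,\lceil\log n\rceil\}+1$ is at most $C\log n$ for some constant $C$. Take $\lfloor n/m\rfloor-1$ disjoint cliques of size $m$, and one clique on the remaining vertices.

The variable $\Br(\zs,\nu_1)$ is bounded and nonconstant, with mean $\zs$. Its Cram\'er rate function is therefore continuous at $\zs$ and vanishes there. By Cram\'er's lower bound \cite[Theorem~2.2.3]{DZ}, there is $t>0$ with the following property. For large $n$, the average of $\Br(\zs,\nu_j)$ over a clique of size $m$ exceeds $\zs+t$ with probability at least $e^{-m/(2C)}\ge n^{-1/2}$. By independence, w.h.p.\ this happens in some clique.

On a clique, the mean variables and the actions have the same average. A NE with $\max_i|z_i-\zs|\le\eps$ would thus give $t\le\eps+\omega(\eps)$. This is false for small $\eps$. Since a NE exists, we have a contradiction.

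\subsection{Part (iv)}\label{App:iv}
Sufficiency follows from (ii). For necessity, let $m\ge2$, $K\ge1$ and $n\ge(m+1)^{K+2}$. Define a network $T(m,K)$ as follows. Start with a rooted tree of depth $K$ in which every non-leaf has $m$ children. Make each leaf a member of its own clique of size $m+1$. At least $m+1$ vertices remain, and they form a separate clique. The minimum degree is $m$.

Let $d_n$ be non-polynomial, and put $m_n=\max\{d_n,\lceil\log^2n\rceil\}$. Along a subsequence, $\log m_n/\log n\to0$. For each fixed $K$, the network $T(m_n,K)$ exists for all large $n$ in this subsequence, and the error in Lemma~\ref{L:row} on it tends to zero.

Let the amplifying inequality hold on $(0,r_0]$. It also holds at $r=0$, and it implies $\zs+r_0\le1$. Fix any lists satisfying Assumption~3. Fix $K\ge4$ and put $s=r_0/K$. We assign a target $t_i\in I_{(K-\ell)s}$ to each tree vertex $i$ at depth $\ell$, starting with $\zs+r_0$ at the root.

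Suppose that $t_i$ is assigned and $\ell<K$, and put $r=(K-\ell-1)s$. As the targets of the children of $i$ range over $I_r$, the average of $\Br(t_j,\nu_j)$ over these children fills an interval. By Lemma~\ref{L:row}, w.h.p.\ its endpoints are $\zs\pm g_\pm(r)+o(1)$, simultaneously for all $i$. Here we used that omitting the parent changes an average by at most $1/m_n$. Since $g_\pm(r)\ge r$, the children's targets can be chosen so that this average is within $s+o(1)$ of $t_i$.

The leaves receive the target $\zs$. Give this target to all vertices outside the tree as well, and put $x_j=\Br(t_j,\nu_j)$. In each clique, Lemma~\ref{L:row} gives $z_i=\zs+o(1)$. Thus, w.h.p., $|z_i-t_i|\le2s$ for every agent. The profile is then an $\omega(2r_0/K)$-equilibrium, and the mean variable of the root is at least $\zs+r_0/2$.

Choose increasing $n_K$ for which this event has probability at least $1/2$, and put $\eta_{n_K}=\omega(2r_0/K)$. For other $n$, use the complete network and $\eta_n=0$. Then $\eta_n\to0$, so $\zs$ is not a uniform limit.

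\section{Proof of Auxiliary Lemmas}\label{App:aux}
\subsection{Proof of Lemma~\ref{L:row}}
The parameters in $N_i$ are a sample without replacement from the list. By Hoeffding's inequality for such samples \cite[Section~6]{Hoe}, the bound fails at $i$ with probability at most $2e^{-8k_i\theta^2}\le2n^{-8}$. Sum over $i$.

\subsection{Proof of Lemma~\ref{L:disc}}
For an integer $1\le\ell\le n^2$, let $\mathcal T_\ell$ be the set of pairs $\sigma,v\in[-1,1]^n$ with $\|\sigma\|\le\ell$ and $\|v\|\le\ell$. Write $s=W\sigma$ and $t=Wv$. By \eqref{sym},
\[
Z_\ell:=\sup_{\mathcal T_\ell}\Big|\sum_ik_i\sigma_ie_i(v)\Big|
=\sup_{\mathcal T_\ell}\Big|\sum_jk_js_j\psi(t_j,\nu_j)\Big| .
\]
We bound the $L^p$ norm of $Z_\ell$ for $p=3\log n\ge2$.

\emph{Step 1: independent parameters.} We adapt Hoeffding's comparison of sampling with and without replacement \cite{Hoe}. Independently of $\pi$, give the agents independent uniform labels in $\{1,\dots,n\}$. In each class of equal labels, choose a representative uniformly. Let $r(j)$ be the representative of the class of $j$.

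Given the classes, $\pi\circ r$ assigns uniformly random distinct values to them, as the labels do. Hence the variables $\nu'_j=\nu_{r(j)}$ are independent with law $P_n$. The expected number of classes is $nq$, where $q=1-(1-1/n)^n$. By symmetry, $r(j)$ equals $j$ with probability $q$, and equals each other index with probability $(1-q)/(n-1)$. If $\int f\,dP_n=0$, it follows that $\mathsf E[f(\nu'_j)\mid\pi]=c_nf(\nu_j)$, where
\[
c_n=q-\frac{1-q}{n-1}=1-\Big(1-\frac1n\Big)^{n-1}\ge\frac12 .
\]
By Jensen's inequality, replacing $\nu$ by $\nu'$ costs a factor of at most $2$ in the $L^p$ norm. Symmetrization \cite[Lemma~6.3]{LT} costs another factor of $2$. Thus
\begin{equation}\label{symm}
\|Z_\ell\|_{L^p}\le4\Big\|\sup_{\mathcal T_\ell}\Big|\sum_j\xi_jk_js_j\psi(t_j,\nu'_j)\Big|\Big\|_{L^p},
\end{equation}
where the $\xi_j$ are independent uniform signs.

\emph{Step 2: removing the nonlinearity.} Condition on $\nu'$. For a bounded family of vectors $y$ indexed by $\mathcal T_\ell$, put
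\[
\mathcal R(y)=\Big\|\sup_{\mathcal T_\ell}\Big|\sum_j\xi_jk_jy_j\Big|\Big\|_{L^p}.
\]
The contraction principle \cite[Theorem~4.12]{LT} states that applying $1$-Lipschitz maps that vanish at zero to the coordinates at most doubles such a norm. Let $h_j$ be $b$-Lipschitz with $h_j(0)=0$. Using the maps $a\mapsto k_jh_j(a/k_j)/b$, we get
\begin{equation}\label{contr}
\mathcal R\big((h_j(y_j))_j\big)\le2b\,\mathcal R(y).
\end{equation}
Let $\rho=\|\max_i|(W\xi)_i|\|_{L^p}$. Khintchine's inequality gives $\|(W\xi)_i\|_{L^p}\le\sqrt{p/k_i}$, so
\[
\rho\le n^{1/p}\sqrt{p/d_n}=e^{1/3}\sqrt3\,\theta .
\]
By \eqref{sym}, $\mathcal R(s)\le\ell\rho$ and $\mathcal R(t)\le\ell\rho$.

Write $\psi(t_j,\nu'_j)=a_j+w_j$ with $a_j=\psi(0,\nu'_j)$. By \eqref{contr}, $\mathcal R(as)\le2\ell\rho$ and $\mathcal R(w)\le2M\ell\rho$. We have $|s\pm w|\le3$, and $y\mapsto\min\{y^2,9\}$ is $6$-Lipschitz. Hence
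\[
\mathcal R\big((s\pm w)^2\big)\le12(1+2M)\ell\rho .
\]
Since $4sw=(s+w)^2-(s-w)^2$, we get $\mathcal R(sw)\le18M\ell\rho$. These bounds do not depend on $\nu'$. Thus \eqref{symm} gives $\|Z_\ell\|_{L^p}\le80M\ell\rho$.

\emph{Step 3: all volumes at once.} We have $80e^{4/3}\sqrt3<600$. Markov's inequality therefore gives $\Pr(Z_\ell>\tau\ell)\le e^{-p}=n^{-3}$. With probability at least $1-1/n$, we have $Z_\ell\le\tau\ell$ for all $\ell$.

On this event, take any $v\in[-1,1]^n$. Let $\sigma_i=\sgn e_i(v)$ if $|e_i(v)|>\tau$, and $\sigma_i=0$ otherwise. If $\sigma=0$, there is nothing to prove. Otherwise $\|\sigma\|$ is a positive integer, so $\ell=\lceil\max\{\|\sigma\|,\|v\|\}\rceil$ is at most $\|\sigma\|+\|v\|$. Therefore
\[
\|(|e(v)|-\tau)_+\|\le Z_\ell-\tau\|\sigma\|\le\tau\|v\| .
\]

\subsection{Proof of Lemma~\ref{L:step}}\label{App:step}
A \emph{$\rho$-bracket} is a pair of functions $\phi^-\le\phi^+$ from $[0,1]\times\R$ to $[0,1]$ with three properties. They are continuous in $\alpha$ and $M$-Lipschitz in $z$ for some $M\ge1$. Every best response of type $\alpha$ to $z$ lies between $\phi^-(z,\alpha)$ and $\phi^+(z,\alpha)$. Finally, $|\int\phi^\pm(z,\alpha)\,dP-F(z)|\le\rho$ for all $z$.

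Brackets exist for every $\rho>0$, because the functions
\begin{align*}
\phi^-(z,\alpha)&=\min_{y\in[0,1]}\{\Br(y,\alpha)+M|z-y|\},\\
\phi^+(z,\alpha)&=\max_{y\in[0,1]}\{\Br(y,\alpha)-M|z-y|\}
\end{align*}
are within $\omega(1/M)$ of $\Br$. The rest of the proof uses Assumptions 1 and 2 only through the existence of brackets and the continuity of $F$.

\emph{Step 1: following the iterates of $F$.} For $\gamma>0$, let $J_0=[0,1]$, and let $J_{k+1}$ be the set of points of $[0,1]$ within $2\gamma$ of $F(J_k)$. For fixed $k$, the interval $J_k$ tends to $F^k([0,1])$ as $\gamma\to0$. By Lemma~\ref{L:dyn}, we can fix $K$ and $\gamma$ such that $J_K\subset I_\eps$. For a profile $x$, put
\begin{align*}
B&=\{i:|z_i-(WF(z))_i|>\gamma\},\\
S_k&=\{i:z_i\notin J_k\}.
\end{align*}
If $(W\one_{S_k})_i\le\gamma$, then $(WF(z))_i$ is within $\gamma$ of the interval $F(J_k)$. If also $i\notin B$, then $z_i\in J_{k+1}$. By \eqref{markov},
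\[
\vol S_{k+1}\le\vol B+\gamma^{-1}\vol S_k .
\]
Since $S_0$ is empty and $D(\eps)\subset S_K$,
\begin{equation}\label{prop}
\vol D(\eps)\le\Big(\sum_{k=0}^{K-1}\gamma^{-k}\Big)\vol B .
\end{equation}

\emph{Step 2: bounding $B$.} Take a $(\gamma/8)$-bracket $\phi^\pm$ with constant $M$. Put $\rho=\gamma/(32M)$, and take a $\rho$-bracket $\chi^\pm$ with constant $M'$. Let $\delta=\min\{\eps/2,\rho/M'\}$. Extend $\phi^\pm$ to real $z$ by projecting $z$ onto $[0,1]$, and define
\[
\psi^\pm(t,\alpha)=\phi^\pm(\zs+t,\alpha)-\int\phi^\pm(\zs+t,\cdot)\,dP_n .
\]
These functions satisfy the hypotheses of Lemma~\ref{L:disc} with constant $2M$. Let $e^\pm$ be the corresponding maps, and let $\tau=1200M\theta$. We work on the event that Lemma~\ref{L:disc} holds for $\psi^\pm$ and Lemma~\ref{L:row} holds for $\chi^\pm(\zs,\cdot)$. This event occurs w.h.p.

Let $x$ be any $\eta_n$-equilibrium. Put $v_j=x_j-\chi^-(\zs,\nu_j)$ on $D(\delta)$, and $v_j=0$ elsewhere. Then $v\in[-1,1]^n$ and $\|v\|\le\vol D(\delta)$. For every $j$, the number $x_j-v_j$ is within $\rho+\eta_n$ of the interval $[\chi^-(\zs,\nu_j),\chi^+(\zs,\nu_j)]$. Averaging over neighbors gives
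\[
|z-\zs-Wv|\le2\rho+o(1).
\]
By Assumption~3 and equicontinuity, $\int\phi^\pm(z,\cdot)\,dP_n$ is within $\gamma/8+o(1)$ of $F(z)$, uniformly in $z$. Since $4M\rho=\gamma/8$,
\begin{align*}
x_j-F(z_j)&\le\psi^+(z_j-\zs,\nu_j)+\gamma/8+o(1)\\
&\le\psi^+((Wv)_j,\nu_j)+\gamma/4+o(1).
\end{align*}
The corresponding lower bound holds with $\psi^-$. Applying $W$, we find for large $n$ that
\[
e^-(v)-\gamma/2\le z-WF(z)\le e^+(v)+\gamma/2 .
\]
At each $i\in B$, one of $|e_i^\pm(v)|$ therefore exceeds $\gamma/2$. For large $n$ we have $\tau\le\gamma/4$, and Lemma~\ref{L:disc} yields
\[
(\gamma/4)\vol B\le2\tau\|v\|\le2\tau\vol D(\delta).
\]
Together with \eqref{prop}, this proves the lemma.

\section{Proof of Corollary~\ref{C:thr}}\label{App:thr}
Here $F$ is the distribution function of $P$. It is continuous and nondecreasing, so it has no orbit of period two, and \eqref{A} holds. Let $\phi^-(z,\alpha)$ and $\phi^+(z,\alpha)$ be the projections onto $[0,1]$ of $M(z-\alpha)$ and $1+M(z-\alpha)$. They enclose all threshold responses. Their integrals lie between $F(z-1/M)$ and $F(z+1/M)$. By uniform continuity, they form a $\rho$-bracket for large $M$. The proof in Appendix~\ref{App:step} thus gives Lemma~\ref{L:step} for threshold equilibria. The iteration in the proof of Theorem~\ref{T:main}(ii) then applies unchanged.

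\section{Proof of Proposition~\ref{P:rate}}\label{App:rate}
Let $\psi(t,\alpha)=\Br(\zs+t,\alpha)-F_n(\zs+t)$, with $\zs+t$ projected onto $[0,1]$. With probability at least $1-2/n$, Lemma~\ref{L:disc} holds for $\psi$ with $\tau=1200L\theta$, and Lemma~\ref{L:row} holds for $\Br(\zs,\cdot)$. On this event, take an $\eta$-equilibrium. Put $y=z-\zs$, $\zeta=\theta+\Delta_n+\eta$ and
\[
H(t)=\|(|y|-t)_+\| .
\]
Fix $t\ge\zeta$. The vector $w=x-\Br(\zs,\nu)$ satisfies $|w|\le\min\{1,L|y|+\eta\}$. Let $v=\sgn(w)(|w|-Lt-\eta)_+$. Then $\|v\|\le LH(t)$ and
\[
|y-Wv|\le Lt+\eta+2\theta+\Delta_n\le Lt+2\zeta .
\]
The equilibrium condition gives
\begin{align*}
|y|&\le\kappa W|y|+|W\psi(y,\nu)|+\eta+\Delta_n\\
&\le\kappa W|y|+|e(v)|+2L(Lt+2\zeta)+\eta+\Delta_n\\
&\le\kappa W|y|+(|e(v)|-\tau)_++1206L^2t .
\end{align*}
The last term equals $(1-\kappa)\Gamma t$. Hence
\[
(|y|-\Gamma t)_+\le\kappa W(|y|-\Gamma t)_++(|e(v)|-\tau)_+ .
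\]
Taking norms yields $(1-\kappa)H(\Gamma t)\le\tau LH(t)$, so $H(\Gamma t)\le\Gamma\theta H(t)$. Starting from $H(\zeta)\le n^2$, we obtain
\[
H(\Gamma^k\zeta)\le(\Gamma\theta)^kn^2\le1/n .
\]
Thus $|y_i|\le\Gamma^k\zeta+1/(nd_n)$ for all $i$. Since $1/(nd_n)\le\theta$, the result follows.

\section{Proof of Proposition~\ref{P:sqrt}}\label{App:sqrt}
Let $\eta=d^{-1/2}$ and $K=\lceil\log_2\sqrt d\rceil+2$. For large $d$,
\[
(K+2)\log(d+1)\le(\log d)^2\le\log n ,
\]
so the network $T(d,K)$ of Appendix~\ref{App:iv} exists. Give the root the sign $+1$. Give each child $j$ of a vertex $i$ the sign $s_j=s_i\sgn\nu_i$.

Let each leaf $j$ play $s_j\eta/2$, and let all vertices outside the tree play $0$. Working upwards, let each non-leaf play its best response to the average action of its children. By induction, a vertex $i$ at height $h$ above the leaves plays an action of sign $s_i$ and magnitude at least $\min\{1,2^{h-1}\eta\}$. The children of the root thus all play $1$ or all play $-1$. The root has $|z_i|=1$.

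At a non-leaf, the mean variable differs from the average over the children by at most $2/d$. Its response error is at most $6/d$. At every other vertex, $|z_i|\le1/d$, and the error is at most $\eta/2+3/d$. Both errors are at most $\eta$ when $d\ge36$.

\section{Proof of Proposition~\ref{P:exact}}\label{App:exact}
Let $P$ be uniform on $[-2,-1]\cup[3,4]$. Then $\int\alpha\,dP=1$ and $\int|\alpha|\,dP=5/2$. For $k\ge9$, put
\[
Q_k=[2^{-k},\tfrac32\,2^{-k}],\qquad h_k=\frac{k}{k+1}\,2^{-k}.
\]
Let $h$ be the odd function that equals $h_k$ on $Q_k$, equals $h_9$ on $[2^{-9},1]$, and is affine between consecutive intervals $Q_k$. It is $4$-Lipschitz, and $|h(z)|<|z|$ for $z\ne0$. Define $\Br(z,\alpha)=[\alpha]_5h(z)$. Then $F=h$, so \eqref{A} holds with $\zs=0$.

Take $m_n$ and the subsequence from Appendix~\ref{App:iv}. Choose lists in the support of $P$ whose empirical laws converge to $P$. Fix $K\ge11$, and multiply all entries by $\lambda=1+2/(K+9)\le1.1$.

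On $T(m_n,K)$, give a tree vertex $i$ at depth $\ell$ the level $k(i)=9+\ell$. Give the root the sign $+1$, and give each child $j$ of $i$ the sign $s_j=s_i\sgn\nu_j$. The other members of a leaf's clique inherit the level and sign of that leaf. All these agents play
\[
x_j=s_j\nu_jh_{k(j)} .
\]
The separate clique plays $0$, which is a best response there.

Apply Lemma~\ref{L:row} to affine rescalings of $[\alpha]_5$ and $|[\alpha]_5|$. W.h.p., the following estimates hold simultaneously. If $i$ is a non-leaf of level $k$, its children play $s_i|\nu_j|h_{k+1}$, so
\[
s_iz_i=\tfrac52\lambda h_{k+1}+o(1).
\]
The main term lies between $1.125\cdot2^{-k}$ and $1.375\cdot2^{-k}$. If $i$ belongs to a leaf's clique and $k=K+9$, then
\[
s_iz_i=\lambda h_k+o(1)=\frac{k+2}{k+1}\,2^{-k}+o(1).
\]
In both cases the main term is interior to $Q_k$. For large $n$, we therefore have $h(z_i)=s_ih_{k(i)}$. The profile is then an exact NE, and the root has $z_i\ge2^{-9}$.

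Choose increasing $n_K$ for which this event has probability at least $1/2$. For other $n$, use the complete network and $\lambda=1$. Since $\lambda\to1$ as $K\to\infty$, the resulting lists satisfy Assumption~3.

\begin{thebibliography}{99}
\bibitem{NAN} E.~Nekouei, T.~Alpcan and G.~Nair, ``Nash equilibrium approximation under communication and computation constraints in large-scale non-cooperative games,'' arXiv preprint, April 2017.
\bibitem{Green} E.~J. Green, ``Continuum and finite-player noncooperative models of competition,'' \emph{Econometrica}, vol.~52, 1984.
\bibitem{LR} D.~Lacker and K.~Ramanan, ``Rare Nash equilibria and the price of anarchy in large static games,'' arXiv:1702.02113.
\bibitem{PGPKL} D.~Paccagnan, B.~Gentile, F.~Parise, M.~Kamgarpour and J.~Lygeros, ``Nash and Wardrop equilibria in aggregative games with coupling constraints,'' arXiv:1702.08789.
\bibitem{PO} F.~Parise and A.~Ozdaglar, ``Graphon games: A statistical framework for network games and interventions,'' \emph{Econometrica}, vol.~91, 2023.
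\bibitem{CCGL} R.~Carmona, D.~Cooney, C.~Graves and M.~Lauri\`ere, ``Stochastic graphon games: I. The static case,'' arXiv:1911.10664.
\bibitem{Ots} M.~Otsuka, ``Graphon games and an idealized limit of large network games,'' arXiv:2504.01944.
\bibitem{NT} E.~Neuman and S.~Tuschmann, ``Stochastic games on large sparse graphs,'' arXiv:2602.15557.
\bibitem{LS} D.~Lacker and A.~Soret, ``A case study on stochastic games on large graphs in mean field and sparse regimes,'' arXiv:2005.14102.
\bibitem{Pes} M.~P\k{e}ski, ``Fuzzy conventions,'' arXiv:2108.13474.
\bibitem{GJ} R.~Guesnerie and P.~Jara-Moroni, ``Expectational coordination in simple economic contexts: Concepts and analysis with emphasis on strategic substitutabilities,'' PSE Working Paper 2009-27.
\bibitem{EG} G.~W. Evans and R.~Guesnerie, ``Rationalizability, strong rationality, and expectational stability,'' \emph{Games and Economic Behavior}, vol.~5, pp.~632--646, 1993.
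\bibitem{Cop} W.~A. Coppel, ``The solution of equations by iteration,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~51, pp.~41--43, 1955.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}
\end{document}
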